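# Limits of greedy tree utility measures for synthetic data with correct margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The propensity score mean-squared error ($pMSE$) of a greedily grown classification tree is a standard measure of the general utility of synthetic data. This paper examines it when the synthetic data have the right marginal distributions and the wrong dependence. Our main example includes the simulation design of Snoke et al. It has $n$ original and $n$ synthetic Normal records in fixed dimension, with two different non-negative common correlations, the larger of which is $r$. At every fixed depth of at least two, the $pMSE$ tends to zero like a random power of $n$, and we find the limit law of the exponent. The depth at which it stops tending to zero in probability is asymptotically $\log\log n/[2\log\{(1+r^2)/(2r)\}]$, which increases with $r$. At any fixed depth of at least two, comparing two syntheses that both weaken the correlation is asymptotically a fair coin toss. More generally, for any two distributions with common continuous margins and bounded copula densities, a tree of fixed depth gives $pMSE\le n^{-1/2}$ with probability at least $1/2-o(1)$.

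## 1 Introduction

An agency that releases synthetic data must choose among synthesis methods without knowing which analyses will be run. A common approach is to fit a model that predicts whether a record is original or synthetic, and to summarize its predictions by the $pMSE$ (Woo et al., 2009). Snoke et al. (2018) derived a null distribution for logistic models and proposed classification and regression trees (CART) as a more flexible alternative. They tested the proposal on Normal data whose synthesis kept the margins and discarded the correlations. Raab et al. (2021) went on to recommend the CART $pMSE$ for comparing syntheses of the same data.

Correct margins are an important case. Faults in single variables can be seen in histograms and repaired, so a general measure is needed mainly for faults in dependence. One might hope to turn the simulations of Snoke et al. into a theorem saying that a tree of moderate depth measures such a fault, or at least ranks a large fault as worse than a small one.

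We show that no such theorem holds at any fixed depth, even in their design. The size of the $pMSE$ is then set by the position of the first split, which is pure noise. If the original correlation is 0.9, a synthesis with correlation 0 is preferred to one with correlation 0.89 with probability tending to one half. We also find the depth needed to keep the $pMSE$ from vanishing, including its leading constant. The results are asymptotic, and concern continuous variables and trees whose depth is limited.

In Section 2 we introduce notation and review previous work. In Section 3 we bound the probability of failure from below for general distributions. In Section 4 we give exact results for Normal data, and in Section 5 we draw conclusions. The proofs are in two appendices.

## 2 Brief Review of Tree-Based Propensity Scores

### 2.1 The $pMSE$ of a tree

We have independent samples of $n$ original records from $P$ and $n$ synthetic records from $Q$. The number of variables $d\ge2$ is fixed, and $P$ and $Q$ have the same continuous univariate margins. For a set $B$, let $N(B)$ count the combined records in $B$, and let $S(B)$ be the synthetic count minus the original count.

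A tree estimates the propensity score by the synthetic proportion in each leaf, so

$$pMSE=\frac1{8n}\sum_{\text{leaves }B}\frac{S(B)^2}{N(B)}.\tag{1}$$

Splitting $B$ into $K$ and $B\setminus K$ increases the sum by the *gain*

$$G=\frac{\{S(K)-N(K)S(B)/N(B)\}^2}{N(K)\{1-N(K)/N(B)\}}.\tag{2}$$

CART with the Gini criterion splits each node at a variable and threshold that maximize $G$. We write $pMSE_D$ for (1) after $D$ levels. Ties may be broken in any way, and any fixed minimum leaf size is allowed. Pruning can only lower (1), so our upper bounds also hold for pruned trees.

An *end* $e$ is a variable together with a direction, upper or lower. Let $T_e(s)$ be the half-space at that end with marginal probability $s$. Every split separates a node along some $T_e(s)$ with $s\le1/2$. If the first split uses $s_1$, we put

$$A_n=\frac{\log(1/s_1)}{\log n}.$$

### 2.2 Previous work on greedy splitting

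Splits on noise tend to fall near an end of the data (Breiman et al., 1984, Section 11.8). Ishwaran (2015) argued that this helps a tree recover from an uninformative split. The closest quantitative results are those of Cattaneo et al. (2022, 2025). For a constant regression function, they bound from below the probability that a split cuts off between $n^a$ and $n^b$ records. Xu et al. (2026) extend this to weak signals. Our treatment of the first split follows Cattaneo et al. in using Gaussian approximation and the theorem of Darling and Erdős (1956).

It is also known that greedy trees have difficulty when no single variable carries signal. Biau et al. (2008) give a specially constructed example of inconsistency. Tan et al. (2024) prove lower bounds for binary variables in growing dimension, and Blum et al. (2024) give simulations with continuous variables. Here the dimension is fixed, and the results come from following the successive splits that the first one sets off.

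## 3 General Utility When the Margins Are Correct

We need one condition, which limits the overlap between the tails of different variables. For some $\theta\in(1/2,1]$ and some constant $C$, suppose that

$$(P+Q)\{T_e(s)\cap T_{e'}(t)\}\le Cs^{1/2}t^{\theta},\qquad 0<s,t\le1/2,\tag{3}$$

whenever $e$ and $e'$ belong to different variables. Bounded copula densities give $\theta=1$. Normal distributions whose correlations are at most $r<1$ in absolute value give $\theta=1/(1+r^2)$, by the hypercontractive inequality of Nelson (1973).

**Theorem 1.** *Under (3), $A_n$ converges in distribution to the uniform law on $(0,1)$. For every fixed $D$,*

$$\Pr\{A_n>1/(2\theta),\ pMSE_D>n^{-A_n}\}\to0.$$

*Consequently, for $1/(2\theta)\le a<1$,*

$$\liminf_{n\to\infty}\Pr(pMSE_D\le n^{-a})\ge1-a.\tag{4}$$

The bound does not improve with the depth, and it depends on $P$ and $Q$ only through $\theta$. Taking $\theta=1$ and $a=1/2$ gives the last statement of the abstract.

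The mechanism has two parts. When $A_n>1/(2\theta)$, the first split removes too few records to unbalance any other margin. That split also sits at an extreme of a random walk, and the walk leaves its extreme like a three-dimensional Bessel process. This process has larger standardized excursions than an ordinary walk. The later splits of the large node are therefore spent immediately beside the first one.

## 4 General Utility for Normal Data

Now let $P$ and $Q$ be Normal with means 0 and variances 1. All correlations equal $\rho$ under $P$ and $\rho'$ under $Q$, where $\rho,\rho'\in[0,1)$ and $\rho\ne\rho'$. Put

$$r=\max(\rho,\rho'),\qquad a_*=\frac{1+r^2}{2},\qquad \gamma=\frac{2r}{1+r^2},\qquad \kappa=\frac1{2\log(1/\gamma)}.$$

Theorems 2–4 also hold when the synthesis uses the sample means and variances of the original data (Section 7.5). With $\rho'=0$ this is the incorrect complete synthesis in the simulations of Snoke et al.

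### 4.1 Distribution of the $pMSE$ at fixed depth

**Theorem 2.** *For every fixed $D\ge2$,*

$$\frac{\log(1/pMSE_D)}{\log n}-\Psi_D(A_n)\to0\quad\text{in probability},\qquad 
\Psi_D(a)=\begin{cases}\gamma^{2(D-2)}a,&a<a_*,\\ a,&a\ge a_*.\end{cases}$$

*In particular, $pMSE_D\to0$ in probability.*

At depth two the exponent is asymptotically uniform, whatever the correlations. Theorem 2 also shows that (4) is attained for every $\theta\in(1/2,1)$. Letting $D$ be large shows that the range of $a$ in (4) cannot be extended for these $\theta$.

Snoke et al. divide the $pMSE$ by an estimate of its null mean, obtained from permutations or from pairs of syntheses. With a fixed number of resamples, this $pMSE$ ratio equals $n^{1-\Psi_D(A_n)+o_P(1)}$ (Section 7.4). It therefore diverges and signals an incorrect synthesis, but even its order of magnitude is random.

### 4.2 The depth that is needed

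**Theorem 3.** *Fix $\varepsilon\in(0,1)$.*

*(a) If $D_n\le(1-\varepsilon)\kappa\log\log n$, then $pMSE_{D_n}\to0$ in probability.*

*(b) If $D_n\ge(1+\varepsilon)\kappa\log\log n$, there is a constant $c_0>0$ such that $\liminf\Pr(pMSE_{D_n}\ge c_0)\ge a_*$.*

When $A_n<a_*$, the first split does unbalance the other margins, but the imbalance is most visible far out in their tails. A split $z$ standard deviations from the centre is followed by one at about $\gamma z$. Since $z$ starts at order $\sqrt{\log n}$, about $\kappa\log\log n$ levels are needed to reach the bulk of the data. A stronger correlation slows this movement, as Table 1 shows.

**Table 1.** Constants in Theorems 2 and 3.

| $r$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $a_*$ | 0.505 | 0.545 | 0.625 | 0.745 | 0.905 |
| $\gamma$ | 0.198 | 0.550 | 0.800 | 0.940 | 0.994 |
| $\kappa$ | 0.31 | 0.84 | 2.2 | 8.0 | 90 |

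### 4.3 Comparing two syntheses

Suppose that two syntheses, with correlations $\rho_1$ and $\rho_2$, are drawn independently and compared with the same original data.

**Theorem 4.** *Fix $D\ge2$.*

*(a) If $0\le\rho_1,\rho_2<\rho$, then $\Pr(pMSE_D^{(1)}<pMSE_D^{(2)})\to1/2$.*

*(b) If $\rho<\rho_1<\rho_2<1$ and $\gamma_i=2\rho_i/(1+\rho_i^2)$, then*

$$\liminf_{n\to\infty}\Pr(pMSE_D^{(2)}<pMSE_D^{(1)})\ge\frac{1+\rho_1^2}{2}-\Big(\frac{\gamma_1}{\gamma_2}\Big)^{2(D-2)}.$$

*Both statements also hold for the $pMSE$ ratio based on a fixed number of resamples.*

In case (b), the synthesis with the larger error is preferred more often than not at every sufficiently large fixed depth.

## 5 Conclusions

For the Normal design of Snoke et al., a greedy tree of fixed depth can show that a synthesis is incorrect. It cannot consistently measure the fault or rank syntheses.

The cause is the greedy choice of splits. Consider instead the four cells obtained by cutting two variables at zero. Their probabilities under $P$ are $1/4\pm\arcsin(\rho)/(2\pi)$. The $pMSE$ of this table therefore converges to a positive limit, which increases as $\rho'$ moves away from $\rho$. This supports checking two-way tables alongside a tree once the margins are right.

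Our results do not contradict the simulations of Snoke et al., which report averages at one sample size and do not specify a depth limit. We have not determined how many levels are needed on the event $A_n>a_*$, beyond showing that no fixed number suffices. Thus the constant $\kappa$ in Theorem 3 is sharp, while the probability in part (b) is only a lower bound.

## 6 Appendix I

Write $L=\log n$, $\mu=Q-P$ and $\nu=P+Q$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ may change from line to line.

The *trunk* is the sequence of nodes $B_0=\mathbb R^d$ and $B_m=B_{m-1}\setminus T_{e_m}(s_m)$, where $(e_m,s_m)$ is the split chosen in $B_{m-1}$. For $\varepsilon\in(0,1/2)$, the *central range* is $n^{-1+\varepsilon}\le s\le n^{-\varepsilon}$.

### 6.1 Standard results

**Concentration.** The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) gives, w.h.p. and for all boxes $K$ at once,

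$$|S(K)-n\mu(K)|+|N(K)-n\nu(K)|\le C\{\sqrt{n\nu(K)L}+L\}.\tag{5}$$

The same holds for any fixed Vapnik–Chervonenkis class, and in particular for a nested family of sets.

**Gaussian approximation.** Fix an end and write $v=s/(1-s)$. By Komlós et al. (1975), there is a Brownian motion $W$ such that w.h.p., uniformly in $s$,

$$S(T_e(s))=\sqrt{2n}\,(1-s)W(v)+O(L).$$

We also use the usual modulus of continuity. For any sequence $h\to0$, w.h.p.

$$|W(v')-W(v)|\le C\sqrt{vh\log(L/h)}\quad\text{whenever } n^{-1}\le v\le n,\ |v'/v-1|\le h.\tag{6}$$

**Extreme values.** Let $R_k$ be the norm of $k$-dimensional Brownian motion, and let $\Lambda=\log(y_2/y_1)\to\infty$. Then

$$\sup_{y_1\le y\le y_2}\frac{R_k(y)^2}{y}-2\log\Lambda-k\log\log\Lambda\ \Rightarrow\ 2\xi-2\log\Gamma(k/2),\tag{7}$$

where $\xi$ is standard Gumbel (Darling and Erdős, 1956; Horváth, 1993).

**Path decomposition.** Start a Brownian motion at a positive value and stop it at zero. Given its maximum, its subsequent distance below that maximum is distributed as $R_3$, stopped when the motion reaches zero (Williams, 1974).

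### 6.2 Gains along one variable

Let $B$ be the complement of $T_e(s')$ and let $K=T_e(s)\setminus T_e(s')$. Suppose that $0\le s'\le1/4$, $s\le1/2$ and $s-s'\ge L^6/n$. With $v'=s'/(1-s')$, w.h.p. and uniformly,

$$\sqrt G=\frac{|W(v)-W(v')|}{\sqrt{v-v'}}+O\Big(\frac{L}{\sqrt{n(s-s')}}\Big).\tag{8}$$

Indeed, $\mu(K)=\mu(B)=0$, so by (5) we may replace the counts $N$ in (2) by their means within this error. Since $S(B)=-S(T_e(s'))$, the expression squared in the numerator becomes $\sqrt{2n}(1-s)\{W(v)-W(v')\}+O(L)$. The denominator becomes $2n(1-s)^2(v-v')$.

Root splits with $s<L^6/n$ w.h.p. involve only the first $L^7$ records from an end. The labels of these records are within $o(1)$ in total variation of fair coin tosses. By the law of the iterated logarithm, all these gains are $O_P(\log\log L)$.

Applying (7) with $k=1$ now gives two facts. First, w.h.p. all root gains are below $g_n-1$, where

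$$g_n=2\log L+2\log\log L.$$

Second, for fixed $0\le b<a\le1$, the largest root gain at a given end with $n^{-a}\le s\le\min(n^{-b},1/2)$ equals

$$2\log L+\log\log L+2\log(a-b)+O_P(1),\tag{9}$$

where the last term has a limit law that does not depend on $a$ or $b$. Hence the limiting upper probability that $s_1$ is outside the central range tends to zero with $\varepsilon$. We may work in that range and let $\varepsilon\to0$ at the end.

### 6.3 The path beside its maximum

Let $\tau$ maximize $W(v)^2/v$ over the central range, and let $\ell^2$ be the maximum. Define

$$H(x)=\frac{\{W(\tau(1+x))-W(\tau)\}^2}{\tau x},\qquad M(a,b)=\sup\{H(x):n^{-a}\le x\le\min(n^{-b},L^{-1/10})\}.$$

**Lemma 1.**

*(a) The variable $\log(1/\tau)/L$ is asymptotically uniform on $(\varepsilon,1-\varepsilon)$, and asymptotically independent of $\ell^2-2\log L-\log\log L$.*

*(b) For each $\delta>0$, w.h.p. every $v$ in the range with $|W(v)|/\sqrt v\ge\ell-n^{-4\delta}$ satisfies $|\log(v/\tau)|\le n^{-\delta}$.*

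*(c) For $0\le b<a\le1$, the variable $M(a,b)-2\log L-3\log\log L-2\log(a-b)$ has a limit law that does not depend on $a$ or $b$.*

*(d) W.h.p., $H(x)<g_n$ for all $x\ge L^{-1/10}$ with $\tau(1+x)\le1$.*

*Proof.* The process $U(u)=e^{-u/2}W(e^u)$ is a stationary Ornstein–Uhlenbeck process with scale function $\varphi(x)=\int_0^xe^{y^2/2}dy$. The central range corresponds to a time interval of length $\Lambda\sim(1-2\varepsilon)L$.

(a) Starting from the first zero in this interval, divide the path into cycles. Each cycle runs until $|U|$ reaches 1 and then until the next zero. The cycles are independent and identically distributed, with finite mean duration. Let $J$ be the integer part of $\Lambda$ divided by that mean.

For $\eta\in(0,1)$, the highest of the first $(1+\eta)J$ cycles lies among the first $(1-\eta)J$ with probability tending to $(1-\eta)/(1+\eta)$. The path before the first zero has maximum $O_P(1)$. By the law of large numbers, $\log\tau$ is therefore w.h.p. the peak time of the highest of the first $J$ cycles. The index of that cycle is uniform and independent of its height. The law of large numbers converts this index into a time, which proves (a).

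(b) Divide the interval into pieces of equal length $w\in[n^{-\delta}/4,n^{-\delta}/2]$, and take two non-adjacent pieces. Condition on the path up to the end of the first and on the driving noise within the second. The maximum of $U$, or of $-U$, on the second piece is then a monotone function of its initial value, with absolute slope at least $e^{-w/2}$. That initial value is Normal with variance at least $1-e^{-w}$.

The two maxima of $|U|$ are thus within $n^{-4\delta}$ of each other with probability at most $Cn^{-4\delta}w^{-1/2}$. Summing over the $O(L^2n^{2\delta})$ pairs gives $o(1)$.

(c) From the time it reaches $\varphi(1)$ in a cycle, $\varphi(|U|)$ is a Brownian motion run with the clock $\int\varphi'(|U|)^2du$ and stopped at zero. Williams's decomposition supplies a copy of $R_3$ for each cycle. Once extended beyond its stopping time, this copy is independent of the cycle's height. The highest cycle is selected by the heights alone, so its copy is still distributed as $R_3$ and is independent of its height.

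Put $\Delta(h)=\ell-|U(\log\tau+h)|$. After Brownian rescaling, there is a copy $R$ of $R_3$ such that w.h.p., until the cycle ends,

$$\frac{\varphi(\ell)-\varphi(\ell-\Delta(h))}{\varphi'(\ell)}=R(y),\qquad y=\int_0^h\frac{\varphi'(\ell-\Delta(u))^2}{\varphi'(\ell)^2}\,du.$$

Let $\zeta=L^{-1/20}\log L$. For $h\le L^{-1/10}$, (6) and $\ell=O(\sqrt{\log L})$ give $\ell\Delta(h)=O(\zeta)$. Hence $\Delta(h)=R(y)\{1+O(\zeta)\}$ and $y=h\{1+O(\zeta)\}$. With $x=e^h-1$,

$$\sqrt{H(x)}=\frac{|e^{h/2}\Delta(h)-\ell(e^{h/2}-1)|}{\sqrt x}=\{1+O(\zeta)\}\frac{R(y)}{\sqrt y}+O(\zeta).$$

On the range in question, $R(y)^2/y=O_P(\log L)$ uniformly, so $H(x)=R(y)^2/y+o_P(1)$. Also $y$ is continuous in $x$, and $y/x\to1$ uniformly. Now apply (7) with $k=3$.

(d) For $x\ge L^{1/10}$ and $v=\tau(1+x)$,

$$\sqrt{H(x)}\le\sqrt{1+1/x}\;\frac{|W(v)|}{\sqrt v}+\frac{\ell}{\sqrt x},$$

and (7) with $k=1$ gives the claim.

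For the remaining $x$, note that for fixed $v'<v$ the variable

$$\frac{W(v')^2}{v'}+\frac{\{W(v)-W(v')\}^2}{v-v'}$$

is $\chi^2_2$. A geometric grid of ratio $1+L^{-1/5}$ has $O(L^{7/5}\log L)$ pairs with $n^{-1}\le v'\le1$ and $1<v/v'\le2L^{1/10}$. W.h.p. the displayed variable is at most $2.9\log L$ on all of them. By (6), rounding to the grid changes it by $o(1)$ when $v/v'-1\ge L^{-1/10}$. At $v'=\tau$ its first term is $(2+o_P(1))\log L$. So $H(x)\le\log L$ w.h.p. ∎

### 6.4 Proof of Theorem 1

**Independence of the ends.** Assign each point to the end at which its marginal tail probability is smallest, breaking ties in a fixed order. Let $\widetilde T_e(s)$ be the part of $T_e(s)$ assigned to $e$. The sets $T_e(s)\setminus\widetilde T_e(s)$ are nested in $s$, and by (3) their $\nu$-mass is at most $Cs^{1/2+\theta}$. Since $\mu(T_e(s))=0$ and $\theta>1/2$, (5) gives

$$\frac{S(T_e(s))}{\sqrt{ns}}=\frac{S(\widetilde T_e(s))-n\mu(\widetilde T_e(s))}{\sqrt{ns}}+O(n^{-c})\tag{10}$$

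uniformly over the central range.

The records of each sample in $\bigcup_eT_e(n^{-\varepsilon})$ are within $O(n^{-\varepsilon})$ in total variation of a Poisson process. Different ends are assigned disjoint regions, so under the Poisson law the leading terms in (10) are independent across ends. The error in (10) does not affect the limit of the centred maximal gain. By Lemma 1(b), it does not affect the limiting exponent of its location either.

By Lemma 1(a), the $2d$ centred maxima and their $2d$ exponents are therefore all independent in the limit, and the exponents are uniform. The winning end is chosen by the maxima, so its exponent is uniform. Letting $\varepsilon\to0$ proves the first assertion.

**Splits at other ends.** Fix $a\in(1/(2\theta),1)$ and put $3\delta=\theta a-1/2$. Consider any node $B$ that is the complement of $T_e(t)$, with $t\le n^{-a}$. For another end $e'$, (3) gives

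$$E\,N\{T_{e'}(s)\cap T_e(n^{-a})\}\le C\sqrt{ns}\,n^{-3\delta}.$$

For the opposite end of the same variable the intersection is empty. By Markov's inequality on a dyadic grid, w.h.p. these counts are at most $\sqrt{ns}\,n^{-2\delta}$ for all $s\in[n^{-2},1/2]$. Smaller tails are w.h.p. empty.

If $k=N(T_{e'}(s))\ge1$, then $ns\le CkL$ by (5). So passing from the root to $B$ removes at most $\sqrt k\,n^{-\delta}$ of these $k$ records. Moreover, $|S(B)|$ and $2n-N(B)$ are at most $Cn^{1-a}\le Cn^{1/2-3\delta}$. By (2), $\sqrt G$ differs from its value at the root by $O(n^{-\delta}\sqrt{\log L})$. Thus w.h.p. every split of every such $B$ at another end has gain below $g_n$.

**Splits at the same end.** Suppose that $s_1\le n^{-a}/2$ is in the central range. Use Lemma 1 at the end $e_1$. This is legitimate because we can apply the lemma to each of the $2d$ ends and take a union bound. Write $v_m=s_m/(1-s_m)$. By (8) and Lemma 1(b), w.h.p. $|v_1/\tau-1|\le n^{-\omega_1}$, where $\omega_1=\varepsilon/13$.

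Given $\eta>0$, Lemma 1(c) lets us choose $0<\omega_{m+1}<\omega_m/4$ successively so that, with probability at least $1-\eta$ for large $n$,

$$M(\omega_m/2,\omega_m/4)>1+\max\{M(\omega_{m+1},0),\,g_n\},\qquad 1\le m<D,\tag{11}$$

at all ends. The comparison with $g_n$ uses the coefficient 3 of $\log\log L$ in Lemma 1(c).

Assume that the first $m$ trunk splits are at $e_1$ and that $|v_m/\tau-1|\le n^{-\omega_m}$. By (6) and (8), splitting $B_m$ at $v=\tau(1+x)\le1$ has gain $H(x)+o(1)$, uniformly for $x\ge n^{-\omega_m/2}$. By (11) and Lemma 1(d), one of these splits beats every split with $x\ge n^{-\omega_{m+1}}$. It also beats every split at another end. Hence the next trunk split is at $e_1$, and $|v_{m+1}/\tau-1|\le n^{-\omega_{m+1}}$.

By induction, only $k=(2+o(1))ns_1$ records lie outside $B_D$. The leaves containing them contribute at most $k$ to the sum in (1), and $B_D$ contributes at most $k^2/(2n-k)$. Thus $pMSE_D\le(1/4+o(1))s_1$. Let $\eta,\varepsilon\to0$ and $a\downarrow1/(2\theta)$, using the continuity of the limit law of $A_n$. ∎

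## 7 Appendix II

We now use the Normal model, for which (3) holds with $\theta=1/(1+r^2)$, so that $a_*=1/(2\theta)$. Let $z(s)$ be the upper $s$-quantile of the standard Normal law. Put $t_m=\max_{j\le m}s_j$, with $t_0=0$.

We work on the event (5). It covers all boxes at once, so the bounds below hold at every depth.

### 7.1 Bounds on the gain and the $pMSE$

Put $\sigma(K)^2=n\mu(K)^2/\nu(K)$. For every box containing a record,

$$c\,\sigma(K)-C\sqrt L\le\frac{|S(K)|}{\sqrt{N(K)}}\le C\sigma(K)+C\sqrt L.\tag{12}$$

If $n\nu(K)$ exceeds a large multiple of $L$, this follows from (5) because $N(K)$ is comparable to $n\nu(K)$. Otherwise both $\sigma(K)$ and $|S(K)|/\sqrt{N(K)}$ are $O(\sqrt L)$.

A trunk node $B$ is the complement of a set $F=\bigcup_eT_e(t^{e})$. Let $t=\max_et^{e}$, and suppose that $t$ is below a small constant. A candidate split $(e,s)$ cuts off $K=I\setminus F$, where $I=T_e(s)\setminus T_e(t^{e})$. The slab $I$ has probability $w=s-t^{e}$ under both laws.

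We have $N(K)/N(B)\le2/3$ and $|S(B)|\le C(nt+\sqrt{nL})$. So (2) and (12) give

$$c\,\sigma(K)-C(t\sqrt n+\sqrt L)\le\sqrt G\le C\sigma(K)+C(t\sqrt n+\sqrt L).\tag{13}$$

We also have

$$\sigma(K)^2\le n\,\nu(I\cap F)^2/w.\tag{14}$$

If $\nu(K)\ge w$, this follows from $\mu(K)=-\mu(I\cap F)$. Otherwise $\nu(I\cap F)>w$, and $\sigma(K)^2\le n\nu(K)<nw$ gives the same bound.

Since $\nu(I\cap F)\le\min(2w,4dt)$, every gain in $B$ is at most $C(nt+L)$. For the tree of depth $D$, the sum in (1) is at most the number of records outside $B_{D-1}$, plus $S(B_{D-1})^2/N(B_{D-1})$, plus the gain of the last trunk split. Hence

$$pMSE_D\le C(t_{D-1}+L/n),\tag{15}$$

where $C$ does not depend on $D$. The bound is trivial when $t_{D-1}$ is not small.

In the other direction, there are constants $z_0$ and $c$ such that, for each fixed $\varepsilon>0$ and large $n$,

$$pMSE_{m+1}\ge c\,s_m\quad\text{if } z(s_m)\ge z_0,\quad s_m\ge n^{-1+\varepsilon},\quad t_{m-1}\le\frac{s_m}{16d}.\tag{16}$$

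To see this, condition on $T_{e_m}(s_m)$ and take another variable, signed in the same direction. It equals $\rho z(s_m)+O_P(1)$ under $P$ and $\rho'z(s_m)+O_P(1)$ under $Q$. For large $z_0$, the midpoint threshold puts at least $7/8$ of each law on its own side. Earlier splits have removed probability at most $s_m/8$ under each law.

The node $B_{m-1}\setminus B_m$ therefore has an admissible split with a child $K'$ satisfying $|\mu(K')|\ge s_m/2$ and $\nu(K')\le2s_m$. By (12), this child contributes at least $cns_m$ to the sum in (1). The greedy split contributes at least as much, which proves (16).

### 7.2 Movement of the splits

**Lemma 2.** *Let $0<\eta<\min(\gamma,1-\gamma)$. There is a constant $z_0$ such that the following holds for every $\delta>0$ and all large $n$. If $z=z(t_m)$ satisfies $z\ge z_0$ and $\theta z^2\le(1-\delta)L$, then*

$$|z(s_{m+1})/z-\gamma|<\eta.$$

*Proof.* For a candidate split write $y=z(s)/z$. The mass $\nu(I\cap F)$ is bounded by a sum of at most $4d$ terms $\Pr(Z\in I,Z'>z)$. Here $(Z,Z')$ is standard bivariate Normal with correlation in $[-r,r]$, and $I$ is regarded as an interval in $(yz,\infty)$.

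*Candidates with $y\ge\gamma+\eta$.* Let $Z''$ be a copy of $Z'$ that is conditionally independent of it given $Z$. By the Cauchy–Schwarz inequality,

$$\Pr(Z\in I,Z'>z)^2/w\le\Pr(Z\in I,Z'>z,Z''>z).$$

For $\alpha\ge0$, the Normal tail bound applied to $\alpha Z+Z'+Z''$ bounds the right side by $e^{-f(\alpha)z^2}$, where

$$f(\alpha)=\frac{\{2+\alpha(\gamma+\eta)\}^2}{2(\alpha^2+4\alpha r+2+2r^2)}.$$

Here $f(0)=\theta$ and $(\log f)'(0)=\eta>0$. Taking $\alpha$ small in (14) gives

$$\sigma(K)^2\le Cn\,e^{-(\theta+c)z^2}.\tag{17}$$

*Candidates with $y\le\gamma-\eta$.* For $0\le y\le1$,

$$\Pr(Z>yz,Z'>z)\le\exp\Big[-\frac{z^2}{2}\Big\{1+\frac{(y-r)_+^2}{1-r^2}\Big\}\Big].\tag{18}$$

This is the tail bound for $Z'$ when $y\le r$, and for $(y-r)Z+(1-ry)Z'$ otherwise. For large $z$ we have $w\ge s/2\ge cz^{-1}e^{-y^2z^2/2}$. So (14) gives $\sigma(K)^2\le Cnz\,e^{-\psi(y)z^2}$, where

$$\psi(y)=1+\frac{(y-r)_+^2}{1-r^2}-\frac{y^2}{2}.$$

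The derivative of $\psi$ is $-y$ below $r$ and $\{(1+r^2)y-2r\}/(1-r^2)$ above $r$. Thus $\psi$ decreases strictly on $[0,\gamma]$, and substitution gives $\psi(\gamma)=\theta$. Hence (17) holds in this case too.

*A candidate with $y=\gamma$.* Take an end attaining $t_m$, and split a different variable in the same direction. Under the law with correlation $r$, integrate the bivariate density over $(\gamma z,\gamma z+1)\times(z,z+1)$. This shows that $I\cap F$ has probability at least

$$\exp\Big[-\frac{z^2}{2}\Big\{1+\frac{(\gamma-r)^2}{1-r^2}\Big\}-Cz\Big].$$

Under the other law, (18) applies with $r$ replaced by $\min(\rho,\rho')$. The resulting bound is smaller by a factor $e^{-cz^2}$, because $(\gamma-x)^2/(1-x^2)$ decreases strictly on $[0,\gamma)$. Since $\mu(K)=-\mu(I\cap F)$ and $\nu(K)\le2e^{-\gamma^2z^2/2}$, we obtain

$$\sigma(K)^2\ge n\,e^{-\psi(\gamma)z^2-Cz}=n\,e^{-\theta z^2-Cz}.$$

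For large $z_0$, this exceeds by any prescribed factor both the bound (17) and $nt_m^2\le ne^{-z^2}$. It is also at least $n^{\delta-o(1)}$, which dominates $L$. By (13), this candidate beats every candidate with $|y-\gamma|\ge\eta$. ∎

### 7.3 Proofs of Theorems 2 and 3

We use $z(s)^2\le2\log(1/s)$, and $z(s)^2\sim2\log(1/s)$ as $s\to0$.

**Theorem 2.** If $a_*+\varepsilon<A_n<1-\varepsilon$, then Theorem 1 and (16) give $cs_1\le pMSE_2\le pMSE_D\le s_1$ w.h.p.

If $\varepsilon<A_n<a_*-\varepsilon$, Lemma 2 applies at each level. It gives $t_m=s_m$, $t_{m-1}/s_m\to0$ and

$$(\gamma-\eta)^{m-1}\le z(s_m)/z(s_1)\le(\gamma+\eta)^{m-1}.$$

By (15) and (16), $pMSE_D$ is within constant factors of $s_{D-1}$. Letting $\eta,\varepsilon\to0$ proves the theorem. ∎

**Theorem 3(a).** Choose $a_0\in(1/2,a_*)$ and put $b=a_0-1/2$. As long as $t_m\le n^{-a_0}$, at most $Cn^{1-a_0}$ records are missing from the trunk. By (2), every candidate with $s\ge n^{-b}$ then has $\sqrt G$ within $O(n^{-b/2})$ of its value at the root.

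Take $0<\beta<b/2$. By (9), the best root gain with $s\in[n^{-b},n^{-b/2}]$ exceeds every root gain with $s\ge n^{-\beta}$ by at least 1, with a limiting lower probability that tends to one as $\beta\to0$. On this event, no split made while $t_m\le n^{-a_0}$ has $s\ge n^{-\beta}$.

If $t_m$ never exceeds $n^{-a_0}$ before level $D_n$, then (15) gives the conclusion. Otherwise, at the first level where it does,

$$z(t_m)\ge\sqrt{\beta L},\qquad \theta z(t_m)^2\le(a_0/a_*)L.$$

From then on Lemma 2 applies, and $z(t_{D_n-1})\ge\sqrt{\beta L}\,(\gamma-\eta)^{D_n}$. This tends to infinity for small $\eta$, because $\kappa\log(1/\gamma)=1/2$. So $t_{D_n-1}\to0$, and (15) applies again. Finally let $\beta\to0$. ∎

**Theorem 3(b).** Choose $\eta$ so small that $\sqrt{2L}\,(\gamma+\eta)^{D_n-2}\to0$. Suppose that $\varepsilon'<A_n<a_*-\varepsilon'$. By Lemma 2, each level multiplies $z(s_m)$ by a factor in $(\gamma-\eta,\gamma+\eta)$ until it enters $[z_0,z_0/(\gamma-\eta)]$. It does so by level $D_n-1$.

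If $z_0$ is large enough, the conditions of (16) hold at that level. Thus $pMSE_{D_n}\ge c_0$, where $c_0>0$ does not depend on $\varepsilon'$. Let $\varepsilon'\to0$. ∎

### 7.4 Proof of Theorem 4

**Part (b).** By Theorem 2, the second synthesis w.h.p. has the smaller $pMSE$ on the event

$$A_n^{(1)}<\frac{1+\rho_1^2}{2},\qquad A_n^{(2)}>\Big(\frac{\gamma_1}{\gamma_2}\Big)^{2(D-2)}.$$

Both variables are asymptotically uniform, so a union bound gives the claim.

**Part (a).** Both syntheses have $r=\rho$, so they share the same strictly increasing function $\Psi_D$. It suffices to show that every subsequential limit of $(A_n^{(1)},A_n^{(2)})$ is exchangeable and puts no mass on the diagonal. As before, we work in the central range.

The argument at (10) applies to the three samples jointly, so different ends are independent in the limit. At a single end, the joint law of the counts is exactly invariant under exchange of the two syntheses, because their margins agree. This proves exchangeability. It also excludes ties between exponents at different ends.

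At a common end, apply the Gaussian approximation to each of the three samples. This gives a two-dimensional Ornstein–Uhlenbeck process $(U_1,U_2)$ with correlation $1/2$. Fix $b$, put $\lambda^2=2\log L+\log\log L-b$, and divide the time interval into $k$ equal pieces. By (7), $|U_i|$ reaches $\lambda$ in a given piece with probability at most $C_b/k+o(1)$.

Applying (7) to $U_1\pm U_2$ gives $\max(|U_1|+|U_2|)\le(\sqrt3+o_P(1))\lambda$. So when one process first reaches $\lambda$ in absolute value, the other is w.h.p. at most $0.8\lambda$ in absolute value. It then hits zero before $\pm\lambda$ with probability at least $1-\varphi(0.8\lambda)/\varphi(\lambda)\to1$. Started from zero, its absolute value is stochastically dominated by that of the stationary process.

By the strong Markov property, the probability that both processes reach $\lambda$ in a common piece is at most $2k(C_b/k)^2+o(1)$. Let $k\to\infty$. Then let $b\to\infty$, which makes both maxima exceed $\lambda$ with probability tending to one. Ties therefore have limiting probability zero.

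**The ratio.** Each resampled $pMSE_D$ lies w.h.p. between $c/n$ and $C2^DL/n$. For the lower bound, cutting off a bounded odd number of records gains at least a constant. For the upper bound with pairs of syntheses, use (12) with $\mu=0$. With permutations, use Hoeffding's inequality for sampling without replacement, together with a union bound over the at most $(2n)^{2d}$ non-empty subsets cut out by boxes.

The estimated null mean is therefore $n^{-1+o_P(1)}$. This gives the formula in Section 4.1 and leaves the comparisons of exponents unchanged. ∎

### 7.5 Estimated means and variances

Suppose that the synthetic variables are given the sample means $\bar X$ and standard deviations $\hat\sigma$ of the original data. Put $h_n=\sqrt n(\bar X,\hat\sigma-1)$. Relative to the independent samples considered so far, the joint law has likelihood ratio

$$\exp\{h_n^{\top}Z_n-\tfrac12h_n^{\top}\mathcal Ih_n+o_P(1)\}.$$

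Here $Z_n$ is the normalized location–scale score of the synthetic records, and $\mathcal I$ is its covariance. The ratio converges in law to a variable with mean one, so it is uniformly integrable. Every statement that holds w.h.p. therefore carries over.

It remains to check the laws of the first-split exponents. Up to $o_P(1)$, the vector $(h_n,Z_n)$ is a normalized sum of centred, square-integrable functions of single records. Condition on the records in $\bigcup_eT_e(n^{-\varepsilon})$. This region has probability tending to zero, so the conditional mean of the sum tends to zero in mean square. The remaining records give the same Normal limit as before.

The root gains in the central range depend only on the records conditioned on. The exponents are thus asymptotically independent of the likelihood ratio, and their limit laws are unchanged. The same argument applies to two syntheses. Uniform integrability lets us send $\varepsilon\to0$, which extends Theorems 2–4. ∎
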